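\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{url}

\newcommand{\X}{\mathbb{X}}
\newcommand{\M}{\mathbb{M}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator*{\hilb}{hilb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\begin{trivlist}\item[]
    \noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}

\begin{document}

\title{One Coin in Place of an Oracle: \\
  Perigraphic Processes and Stack Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A stationary process is perigraphic if its texts reveal a power-law
  number of bits of a fixed algorithmically random sequence.
  D\k{e}bowski showed that finite-state processes are never
  perigraphic, whereas a pushdown automaton with an oracle can be. We
  ask whether the oracle is needed: can an automaton with one stack,
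  finitely many rules, and finitely many real probabilities be
  perigraphic? The answer depends on whether it may look below the top
  of its stack. Pushdown automata, and also multiple context-free
  grammars, reveal only $O(\log n)$ random bits in $n$ letters. An
  automaton that may reread its stack can be perigraphic even if it
  never pops, and this for almost every bias of its only coin. In fact,
  one fixed automaton of this kind generates exactly every process
  whose conditional probabilities are bounded away from zero, the
  process being selected by the bias alone. With a fair coin, such
  automata generate precisely the computable processes in this class.
  We also show that every perigraphic mechanism with finitely many
  parameters needs a superpolynomial number of silent steps.
\end{abstract}

\section{Introduction}
\label{secIntro}

Write $K(u)$ for the prefix-free Kolmogorov complexity of a string $u$
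and $J(u;w):=K(u)+K(w)-K(u,w)$ for the algorithmic mutual information
\cite{LiVitanyi08}. According to a hypothesis that goes back to Hilberg
\cite{Hilberg90}, the quantity $J(x_1^n;x_{n+1}^{2n})$ grows as a power
of $n$ for texts in natural language. D\k{e}bowski \cite{Debowski18}
proposed to explain this growth by the facts that texts repeat. He
called a stationary process perigraphic if a power-law number of
initial bits of a fixed algorithmically random sequence can be
effectively read off from its first $n$ letters. In \cite{Debowski20},
see also \cite{Debowski21}, he proved that no finite-state hidden
Markov process is perigraphic, however uncomputable its parameters are.
He also constructed the perigraphic Oracle processes, in which a
pushdown automaton stores a random address on its stack and then prints
the bit that an oracle holds at this address.

An Oracle process has infinitely many free parameters, one for each
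bit of the oracle. So do the other perigraphic processes known to us. A
stochastic grammar has finitely many. This raises the following
question. \emph{What kind of memory does a mechanism with finitely many
  rules and finitely many real probabilities need in order to be
  perigraphic?} Finite memory is too little by \cite{Debowski20}. A
Turing machine suffices, since it can estimate the digits of the bias
of a coin. To locate the threshold, observe that the Oracle automaton
departs from an ordinary pushdown automaton in two ways. It consults an
infinite table, and its query involves the whole stack rather than the
top symbol. We will see that the table can be traded for a single coin
as long as access to the whole stack is retained. There are four
results:
\begin{itemize}
\item Processes generated by probabilistic pushdown automata describe
  only $O(\log n)$ facts in $n$ letters. The same holds for stationary
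  sources defined by probabilistic multiple context-free grammars
  (Theorems \ref{theoPushdown} and \ref{theoGrammar}). The
  probabilities are arbitrary real numbers, the grammar may be
  ambiguous or reducible, and the mean length of a sentence may be
  infinite.
\item The picture changes for nonerasing stack automata
  \cite{HopcroftUllman67}, which can reread the stack but cannot pop
  it. Call a process non-null if its conditional probabilities are
  bounded away from zero. For each alphabet, we construct one
  nonerasing stack automaton with one coin such that every non-null
  process is exactly its output for a suitable bias (Theorem
  \ref{theoUniversal}).
\item A non-null process is the output of some nonerasing stack
  automaton with a fair coin if and only if it is computable (Theorem
  \ref{theoComputable}).
\item Perigraphicness does not require a finely tuned bias. For a dense
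  set of exponents $\beta\in(0,1)$, there is a nonerasing stack
  automaton that generates a noisy Oracle process for almost every bias
  of its coin. The number of facts, the algorithmic mutual information,
  and the unifilar order estimator of \cite{Debowski20} then all grow
  with exponent $\beta$ (Theorems \ref{theoExponents} and
  \ref{theoGeneric}).
\end{itemize}

The relation between context-free syntax and perigraphicness was left
open in \cite{Debowski20}. The first result settles it for finite
probabilistic grammars, including the multiple context-free grammars
\cite{SekiOthers91} that are a standard model of mildly
context-sensitive syntax. The other results show that the argument from
facts cannot be pushed much further up the hierarchy of automata. As
language acceptors, one-way stack automata \cite{GinsburgOthers67} are
weak, since they accept only indexed languages \cite{Aho69}. Yet no
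property of a non-null distribution can rule them out as generators.
What perigraphicness does rule out is polynomial running time (Theorem
\ref{theoTime}). In particular, our automata are extremely slow, and we
do not propose them as practical models.

Our results also bear on exact sampling by restricted machines. With a
fair coin, finite automata produce only rational probabilities and
pushdown automata only algebraic ones
\cite{KnuthYao76,Yao85,MosselPeres05}. Icard \cite{Icard20} studied
further levels of this hierarchy, and Kobayashi, Dal Lago, and Grellois
\cite{KobayashiOthers20} showed that almost sure termination is
undecidable for probabilistic recursion schemes of order two. We use
several known ideas. Comparing two lengths by a race between unlikely
events is due to Freivalds \cite{Freivalds81}. Condon and Lipton
\cite{CondonLipton89} applied it to verify computations of counter
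machines. Storing an oracle in a real parameter appears in
\cite{AdlemanOthers97} and, for probabilistic machines with little
memory, in \cite{DimitrijevsYakaryilmaz18}. These techniques leave a
positive probability of error. To cancel its effect on the output
distribution, we adapt the iteration of residuals from the Bernoulli
factory of Keane and O'Brien \cite{KeaneOBrien94}. The difficulty is
that the corrections must be stored in the very bias, or the very
program, on which the errors depend. We know of no earlier exact
universality theorem for stack automata.

The paper is organized as follows. Section \ref{secEntities} defines
the exponents, automata, and grammars. Section \ref{secBounds} contains
two bounds for the number of facts, which Section \ref{secGrammars}
applies to pushdown automata and grammars. Section \ref{secSimulation}
shows that a nonerasing stack automaton can run any algorithm with a
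small error, and Section \ref{secUniversal} removes the error. Section
\ref{secOracle} returns to Oracle processes. Logarithms are binary,
$\E$ denotes expectation, and $C$ and $c$ are positive constants that
may change from line to line.

\section{Sources and automata}
\label{secEntities}

In this section, we fix the notation and the two kinds of generating
mechanisms. All processes take values in a finite alphabet $\X$ of size
$D\ge 2$. We write $P(x)$ for the probability that a process begins
with string $x$. The process is \emph{non-null} if there is a
$\delta>0$ such that $P(yx)\ge\delta P(y)$ for all $y\in\X^*$ and
$x\in\X$. We then put $P(x|y):=P(yx)/P(y)$.

The following notions are taken from \cite{Debowski18,Debowski20}. Let
$z$ be a Martin-L\"of random binary sequence, so that
$K(z_1^k)\ge k-C$. Let $g:\mathbb{N}\times\X^*\to\{0,1,2\}$ be
computable. The number of facts in a text $x$ is measured by
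\begin{align}
  U_g(x|z):=\min\{k\ge 1: g(k,x)\neq z_k\}.
\end{align}
Let $\hat{\mathbb{P}}(x|k)$ be the largest probability that a unifilar
hidden Markov model with $k$ states assigns to $x\in\X^n$. Let
$\mathbb{P}$ be the mixture, with weights $w_k:=1/(k(k+1))$, of the
distributions on $\X^n$ obtained by normalizing
$\hat{\mathbb{P}}(\cdot|k)$. The unifilar order estimator is
\begin{align}
  \M(x):=\min\{k:\hat{\mathbb{P}}(x|k)\ge w_n\mathbb{P}(x)\}\le n.
\end{align}
Put $\hilb_n f(n):=\limsup_n \log\max\{1,f(n)\}/\log n$. For a
stationary process with entropy rate $h$, we have the exponents
\begin{align}
  \beta_{g,z}&:=\hilb_n \E U_g(X_1^n|z),
  &\beta_2&:=\hilb_n \E J(X_1^n;X_{n+1}^{2n}),\\
  \beta_3&:=\hilb_n \E[-\log\mathbb{P}(X_1^n)-nh],
  &\beta_{\M}&:=\hilb_n \E\M(X_1^n).
\end{align}
The process is \emph{perigraphic} if $\beta_{g,z}>0$ for some $g$ and
$z$. By \cite[Section 6]{Debowski20}, every stationary ergodic process
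satisfies
\begin{align}
  \label{Chain}
  \beta_{g,z}\le\beta_2\le\beta_3\le\beta_{\M}.
\end{align}

\begin{definition}
  A stack automaton has finitely many states, finitely many coins with
  biases in $(0,1)$, and a stack over a finite alphabet with a single
  head. Initially the stack holds only a bottom marker, which is never
  popped. In each step the automaton performs one action:
  \begin{itemize}
  \item it tosses a coin, or prints a letter of $\X$, or moves the head
    by one cell within the stack;
  \item or, only if the head is on the top, it pushes or pops a symbol,
    the head remaining on the top.
  \end{itemize}
  The action is determined by the state, the scanned symbol, and
  whether the head is on the top. The next state is determined by the
  same data and the outcome of the toss, if any. The automaton is a
  pushdown automaton if its head never leaves the top. It is nonerasing
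  if it never pops. It generates a process $(X_i)_{i\ge 1}$ if it almost
  surely prints infinitely many letters and these are distributed as
  $(X_i)_{i\ge 1}$.
\end{definition}
Any finite distribution can be sampled with finitely many coins, so the
usual probabilistic pushdown automata are covered. Note that an
automaton cannot mark an inner cell, and it loses its reading position
whenever it writes.

\begin{definition}
  A probabilistic multiple context-free grammar has finitely many
  nonterminals $A$, each with a dimension $d(A)\ge 1$, and finitely
  many rules $A\to f(B_1,\ldots,B_k)$ with $k\ge 0$. Here $f$ builds a
  $d(A)$-tuple of strings by concatenating fixed letters and the
  components of the tuples derived from $B_1,\ldots,B_k$, each
  component being used exactly once. The rules for each $A$ carry
  positive probabilities that sum to one, and all nodes of a derivation
  tree choose their rules independently. We assume that the start
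  symbol $S$ has dimension one, that all nonterminals are reachable
  from it, and that its derivation is almost surely finite and yields a
  nonempty string with positive probability.
\end{definition}
Context-free grammars are those with all dimensions equal to one. To
pass from sentences to a stationary process, let $W_1,W_2,\ldots$ be
independent sentences derived from $S$. Let $\nu_m(x)$ be the number of
occurrences of $x$ in the corpus $W_1\cdots W_m$ divided by the length
of the corpus, with $0/0:=0$. A \emph{source of the grammar} is a
stationary process such that $P(x)=\lim_j\E\nu_{m_j}(x)$ for all $x$,
along some subsequence $(m_j)$. Sources exist by compactness. If
$\E|W_1|<\infty$, the only source is the usual stationary version of
$W_1W_2\cdots$.

\section{Bounds for facts}
\label{secBounds}

This short section bounds the number of facts by the cost of describing
the distribution of a block. Call a rational probability distribution
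$Q$ on $\X^n$ an \emph{$n$-approximation} of the process if
$\sum_{x\in\X^n}|Q(x)-P(x)|\le 1/n$. The next theorem quantifies the
observation of \cite{Debowski18} that perigraphic processes are
uncomputable.

\begin{theorem}
  \label{theoFacts}
  For every $n$-approximation $Q$ of a process, we have
  \begin{align}
    \tfrac{1}{2}\E U_g(X_1^n|z)-C\le \E K(X_1^n)-H(X_1^n)\le K(Q)+C,
  \end{align}
  where $H$ is the Shannon entropy and $C$ depends only on $g$, $z$,
  and $D$.
\end{theorem}
\begin{proof}
  Fix $x\in\X^n$. Put $k:=U_g(x|z)-1$, which is finite since $z$ is
  uncomputable, and $v:=z_1^k$. String $v$ is computable from $x$ and
  $k$. By the symmetry of algorithmic information \cite{LiVitanyi08},
  \begin{align}
    K(v)+K(x|v,K(v))\le K(x)+O(\log(k+2)).
  \end{align}
  The first term is at least $k-C$. The second is at least
  $K^z(x)-O(\log(k+2))$, where $K^z$ is the complexity relative to
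  oracle $z$. Hence $k/2\le K(x)-K^z(x)+C$. Since
  $\E K^z(X_1^n)\ge H(X_1^n)$ by the Kraft inequality, the left
  inequality follows.

  Let $Q'$ be the average of $Q$ and the uniform distribution on
  $\X^n$. Shannon-Fano coding gives $K(x)\le-\log Q'(x)+K(Q)+C$. Since
  $0\le-\log Q'(x)\le n\log D+1$, the expectations of $-\log Q'$ under
  $P$ and under $Q$ differ by at most a constant. The latter is at most
  $H(Q)+1$. Finally, the Fano inequality applied to an optimal coupling
  gives $H(Q)\le H(X_1^n)+\log D+1$.
\end{proof}

Let us call a process \emph{succinct} if, for all large $n$, it has an
$n$-approximation $Q$ with $K(Q)=O(\log n)$. A succinct process
satisfies
\begin{align}
  \E U_g(X_1^n|z)=O(\log n),\qquad \E K(X_1^n)=H(X_1^n)+O(\log n),
\end{align}
so it is not perigraphic. Fast mechanisms are succinct, whatever memory
they use.

\begin{theorem}
  \label{theoTime}
  Suppose that a process is printed by an algorithm with finitely many
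  biased coins, and that the first $n$ letters appear within $T_n\ge n$
  steps with probability at least $1-1/(4n)$. Then the process has
  $n$-approximations with $K(Q)=O(\log T_n)$. In particular, if it is
  perigraphic then $T_n\ge 2^{n^c}$ for some $c>0$ and infinitely many
  $n$.
\end{theorem}
\begin{proof}
  Round the biases to multiples of $1/(4nT_n)$ and run the algorithm
  for $T_n$ steps. Let $Q$ be the distribution of the first $n$
  letters, padded with a fixed letter if necessary. The two runs can be
  coupled so that the resulting blocks differ with probability at most
  $1/(2n)$. Moreover, $Q$ is computable from $n$, $T_n$, and the
  rounded biases. The last claim follows from Theorem \ref{theoFacts}.
\end{proof}

\section{Pushdown automata and grammars}
\label{secGrammars}

We now prove the negative half of the answer. For pushdown automata, we
need to control the silent steps. We use a result of Br\'azdil, Kiefer,
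Ku\v{c}era, and Huta\v{r}ov\'a Va\v{r}ekov\'a \cite{BrazdilOthers15}:
if a probabilistic pushdown automaton empties its stack almost surely,
then it runs for more than $t$ steps with probability at most
$Ct^{-c}$, where $C,c>0$ depend on the automaton.

\begin{theorem}
  \label{theoPushdown}
  Every process generated by a pushdown automaton is succinct.
\end{theorem}
\begin{proof}
  Cut the run into episodes. An episode ends as soon as a letter is
  printed or the cell that was on the top at its beginning is popped.
  Given the past, the distribution of an episode depends only on the
  initial state and the initial top symbol. For each such pair that can
  occur, the episode is almost surely finite, because the output is
  infinite. Apply the quoted result to the automaton that starts from
  this pair and empties its stack after printing a letter. It follows
  that the episode is longer than $t$ with probability at most
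  $Ct^{-c}$. There are finitely many pairs, so the same bound with a
  larger $C$ holds conditionally on the episode ending with a letter.

  Hence there is a $k$ such that, for large $n$ and with probability at
  least $1-1/(8n)$, each of the first $n$ printing episodes has at most
  $n^k$ steps. Every other episode lowers the stack by one cell. Thus,
  on this event, $n$ letters are printed within the first $n^{k+1}+n$
  episodes. By another union bound, these episodes take polynomially
  many steps with probability at least $1-1/(8n)$. Theorem
  \ref{theoTime} completes the proof.
\end{proof}

Sources of grammars need another argument, since they are defined by a
limit and a typical position in the corpus may lie inside an
arbitrarily long sentence. We will express the limit through finite
subtrees, in the manner of the fringe distributions of Aldous
\cite{Aldous91}. We use three standard facts about branching processes
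with finitely many types \cite{AthreyaNey72}. Almost sure extinction
forces the spectral radius of the mean matrix to be at most one. If the
radius is less than one and the offspring is bounded, the total size
has a finite second moment. A critical single-type process with a
finite positive variance survives for $k$ generations with probability
$O(1/k)$.

\begin{theorem}
  \label{theoGrammar}
  Every source of a probabilistic multiple context-free grammar is
  succinct.
\end{theorem}
\begin{proof}
  We will show that the restriction of $P$ to $\X^n$ is a convex
  combination of a bounded number of distributions of the form
  \begin{align}
    \label{Fringe}
    P_j(x)=\lambda_j^{-1}\sum_\omega \Pr(\omega)N_x(\omega).
  \end{align}
  Here $\lambda_j>0$ does not depend on $n$, and $\omega$ ranges over a
  decidable set of finite derivation trees or forests. Its probability
  $\Pr(\omega)$ is the product of the probabilities of its $|\omega|$
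  rules, and $N_x(\omega)$ is a computable count. Moreover, we will
  have
  \begin{align}
    \label{Tails}
    \E\Big(\sum_{x\in\X^n}N_x\Big)^2\le Cn^2,
    \qquad
    \Pr(|\omega|>t)\le Cnt^{-1/2}.
  \end{align}
  This implies the theorem. Indeed, by the Cauchy-Schwarz inequality,
  discarding the terms with $|\omega|>n^{12}$ removes mass
  $O(n^{-3/2})$ from $P_j$. Rounding the rule probabilities to
  multiples of $n^{-14}$ changes each remaining term by a factor of
  $1+O(n^{-2})$. We normalize the resulting sums and mix them with
  weights rounded to multiples of $n^{-2}$. For large $n$, this gives
  an $n$-approximation described by $O(\log n)$ bits.

  \emph{Light and heavy nonterminals.} We may delete the nonterminals
  that derive only empty strings. Then each node produces a letter
  within a bounded number of generations with probability at least $c$.
  Hence a derivation has a finite expected number of nodes if and only
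  if it has a finite expected number of letters. In this case we call
  its root nonterminal light, and otherwise heavy. Descendants of light
  nonterminals are light, and the mean matrix restricted to them has
  spectral radius less than one.

  Suppose that $S$ is light. Let $\omega$ consist of the derivations of
  $W_1,\ldots,W_r$, where $r$ is the least index with
  $|W_2\cdots W_r|\ge n$. Let $N_x$ count the occurrences of $x$ that
  start in $W_1$. The ergodic theorem gives (\ref{Fringe}) for $P$
  itself, with $\lambda=\E|W_1|$. Bounds (\ref{Tails}) hold because
  $\sum_xN_x=|W_1|$ and $\E|\omega|=O(n)$ by the Wald identity. From
  now on, let $S$ be heavy.

  \emph{The distributions $P_j$.} Consider the strongly connected
  classes of heavy nonterminals from which no other heavy class is
  reachable. Choose one representative in each, obtaining
  $A_1,\ldots,A_J$, and fix $A=A_j$. A \emph{fragment} is the partial
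  derivation obtained by expanding $A$ and continuing until only
  letters and new copies of $A$ remain. The mean matrix of the class of
  $A$ is irreducible and has spectral radius at most one. By the
  Perron-Frobenius theorem, deleting $A$ makes the radius less than
  one. All other nonterminals reachable from $A$ are light. So the size
  of a fragment has a finite second moment.

  Let a fragment have $\ell$ letters and $\xi$ new copies of $A$. Since
  derivations are finite, we have $\E\xi\le 1$ and $\Pr(\xi=0)>0$. Since
  $A$ is heavy, we have $\E\xi=1$ and $\lambda_j:=\E\ell>0$. A complete
  derivation $\omega$ from $A$ is thus a critical branching process of
  fragments. Its first $k$ generations contain $O(k)$ nodes on average,
  whence $\Pr(|\omega|>t)\le C/k+Ck/t$. Taking
  $k=\lceil\sqrt{t}\,\rceil$ gives the second bound in (\ref{Tails}).

  Let $N_x(\omega)$ count those occurrences of $x$ within the
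  components derived by $\omega$ which do not lie within a single
  component derived from one of the $\xi$ copies of $A$ left by the
  root fragment. Such an occurrence contains a letter of the root
  fragment or crosses an end of one of these components. Thus
  $\sum_xN_x\le n(\ell+2d(A)\xi)$, which gives the first bound in
  (\ref{Tails}).

  The total number of occurrences of $x$ within the components derived
  by $\omega$ is the sum of $N_x$ over all subtrees rooted in $A$. Take
  an infinite sequence of independent derivations from $A$ and list
  their fragments in depth-first order. The fragments are independent
  and identically distributed, and the subtree that starts with the
  $i$-th one is a fixed function of fragments $i,i+1,\ldots$. By the
  ergodic theorem, the number of occurrences of $x$ per letter in the
  first $r$ derivations tends almost surely to $P_j(x)$ as defined by
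  (\ref{Fringe}). In these derivations, the number of blocks of length
  $n$ differs from the number of letters by at most $nd(A)r$. This is
  negligible because $A$ is heavy, so $P_j$ sums to one.

  \emph{The corpus.} Stop the derivations of $W_1,\ldots,W_m$ at the
  first representative on each branch. Let $R_m$ be the number of
  stopped nodes and let $n_B$ be the number of nodes labeled $B$ in the
  stopped forest. The following estimates hold almost surely, with
  random constants. If $B$ is not a representative and $B'$ occurs in a
  rule for $B$, then $n_B=O(n_{B'}+1)$ by the strong law of large
  numbers for the successive expansions of $B$. Every heavy nonterminal
  leads to a representative, so there are $O(R_m+1)$ heavy nodes. In
  particular, $R_m\to\infty$. The light nodes form $O(R_m)$ subtrees of
  finite mean size, so there are $O(R_m)$ of them, too.

  The corpus is therefore a concatenation of $O(R_m)$ single letters
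  and of the $O(R_m)$ components derived from the stopped nodes. For
  each $j$, the derivations from the stopped nodes labeled $A_j$ form
  an initial segment of an independent sequence as above. Let them
  contain $L_{mj}$ letters and put $L_m:=\sum_jL_{mj}$. We have
  $L_m/R_m\to\infty$, since all representatives are heavy. Hence the
  corpus has length $L_m+o(L_m)$ and contains
  $\sum_jL_{mj}P_j(x)+o(L_m)$ occurrences of $x$. So the distance from
  $\nu_m$, restricted to $\X^n$, to the convex hull of $P_1,\ldots,P_J$
  tends to zero almost surely. By convexity and bounded convergence,
  the same is true of $\E\nu_m$.
\end{proof}

\section{Simulation}
\label{secSimulation}

We turn to nonerasing stack automata and show that they can run any
algorithm with a small probability of error. The automata have a fair
coin and possibly a second coin of bias $p$. When the second coin is
present, the fair one can be eliminated at the end by the trick of von
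Neumann \cite{vonNeumann51}: toss twice until the outcomes differ.

It is convenient to view the stack as a finite collection of
\emph{registers}. Each register has its own data symbols and its own
reset symbol. Its content is the sequence of its data symbols that lie
above its topmost reset symbol, or above the bottom if there is none.
The automaton can append to a register or clear it by pushing one
symbol. It can also scan the content from the beginning to the end,
skipping all other cells, as long as it writes nothing during the scan.
Our automata will access the stack only through these three operations.

A register with one data symbol is called a \emph{tally} and is
identified with its length. By tossing $k$ fair coins per symbol, for a
fixed $k$, the automaton can produce an event of probability $2^{-ka}$,
where $a$ is a tally or a fixed sum of tallies. We have no operation
for copying a tally, but tallies can be compared.

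\begin{theorem}
  \label{theoCompare}
  Let $a$, $b$, and $d$ be sums of tallies. There is a routine that
  uses the fair coin and two auxiliary tallies, ends almost surely, and
  decides whether $a>b$ with error probability at most
  $20\cdot 2^{-9d}$.
\end{theorem}
\begin{proof}
  We begin with a weak test in the style of \cite{Freivalds81}. Choose
  one of the answers ``yes'' and ``no'' by a fair toss. Return it with
  probability $4^{-b}/2$ or $4^{-a}$, respectively, and otherwise start
  again. The test returns ``yes'' with probability
  \begin{align}
    \label{Weak}
    \frac{4^{a-b}}{4^{a-b}+2},
  \end{align}
  so it is correct with probability at least $2/3$.

  Now clear the auxiliary tallies $a'$ and $b'$ and repeat the weak
  test, incrementing $a'$ after each ``yes'' and $b'$ after each
  ``no''. After each repetition, stop with probability $\rho:=2^{-9d}$.
  Then return the answer of the weak test applied to $a'$ and $b'$. Let
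  $\Delta$ be the number of correct repetitions minus the number of
  wrong ones. By (\ref{Weak}), the conditional probability of a wrong
  final answer is at most
  $\min\{1,2\cdot 4^{-\Delta}\}\le 2^{1/4}2^{-\Delta/2}$. Given that
  there are $k$ repetitions, the expectation of $2^{-\Delta/2}$ is at
  most $\gamma^k$, where
  \begin{align}
    \label{Gamma}
    \gamma:=\tfrac{2}{3}\,2^{-1/2}+\tfrac{1}{3}\,2^{1/2}
    =\tfrac{2\sqrt{2}}{3}<1.
  \end{align}
  So the error probability is at most
  $2^{1/4}\sum_{k\ge 1}\rho\gamma^k<20\rho$.
\end{proof}

The automaton will also need to know a string kept in a register. It
cannot copy the string letter by letter, since it loses its position at
each write. Instead, it turns the string into a coin. Identify $\X$ with
$\{1,\ldots,D\}$, put $B:=2D+1$, and define
\begin{align}
  u(y):=\sum_{k=1}^{|y|}y_kB^{-k},\qquad y\in\X^*.
\end{align}
While scanning a register with content $y$, the automaton can draw
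uniform digits from $\{0,\ldots,B-1\}$ and check whether the drawn
string is lexicographically less than $y$. This event has probability
$u(y)$.

\begin{theorem}
  \label{theoSimulation}
  Let $\mathcal{A}$ be an algorithm that takes an input $s\ge 1$, may
  toss two coins, and halts with an answer from a finite set whatever
  the outcomes are. From $\mathcal{A}$ we can effectively construct a
  routine of a nonerasing stack automaton, which reads a tally $s$ and
  a register $y$ without changing them, such that:
  \begin{enumerate}
  \item The routine returns an answer almost surely. Given the past of
    the run, the distribution $\pi_s(\cdot|y,p)$ of the answer depends
    only on $s$, $y$, and $p$.
  \item This distribution is within total variation distance $2^{-s-1}$
    of the distribution of $\mathcal{A}(s)$ run with coins of biases
    $p$ and $u(y)$.
  \item This distribution is continuous in $p\in(0,1)$. If
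    $\mathcal{A}$ does not use the coin of bias $p$, then the routine
    needs only the fair coin and the distribution is computable
    uniformly in $\mathcal{A}$, $s$, and $y$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Implement $\mathcal{A}$ on a counter machine \cite{Minsky67}, with
  $s$ in the first counter. Its instructions increment a counter,
  decrement it, test whether it is positive, toss a coin, or halt. By
  the K\"onig lemma, its running time has a computable bound depending
  only on $s$. We may assume that it makes exactly $T(s)$ steps
  regardless of the tosses. To arrange this, the machine computes the
  bound first, counts it down as it runs, and idles at the same pace
  until the count expires.

  Each counter is represented by a tally of its increments and a tally
  of its decrements, with $s$ added to the increments of the first
  counter. A test for positivity is then a comparison of sums of
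  tallies. The routine makes attempts with parameters $d=s,s+1,\ldots$,
  where $d$ is the sum of $s$ and a tally of failed attempts. An attempt
  clears the tallies of the counters and a step tally $t$, puts the
  machine in its initial state, and repeats the following loop:
  \begin{quote}
    Decide whether $d>t$. If not, the attempt fails. Otherwise execute
    one instruction and increment $t$. If the instruction is to halt,
    return its answer.
  \end{quote}
  All comparisons are made by Theorem \ref{theoCompare} with the
  current $d$.

  Each attempt ends almost surely, even after errors, because once
  $t\ge d$ every pass of the loop ends it with probability at least
  $1/2$. Up to its first error, an attempt makes at most $2d+1\le 3d$
  comparisons. So it contains an error with probability at most
  $60d\cdot 2^{-9d}\le 2^{-d-2}$. An attempt without errors fails if
  $d<T(s)$ and returns an answer if $d\ge T(s)$. Hence the routine ends
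  almost surely. All working registers are cleared before use, which
  gives the first claim.

  If the comparisons were exact, the answer would be distributed as
  $\mathcal{A}(s)$. The routine can be coupled with this ideal version
  until the first error, whose probability is at most
  $\sum_{d\ge s}2^{-d-2}=2^{-s-1}$. This gives the second claim.

  The probability of each answer is a sum, over finite runs, of
  nonnegative polynomials in $p$. So it is lower semicontinuous. These
  finitely many functions sum to one, so each is continuous. In the
  same way, with a fair coin only, the probabilities are uniformly
  approximable from below and sum to one, so they are uniformly
  computable.
\end{proof}

\section{Universality}
\label{secUniversal}

This section contains the main results. The errors of the simulation
cannot be avoided, but they can be compensated for. Each letter will be
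chosen in a sequence of rounds, and later rounds will make up for the
errors of the earlier ones.

Let $\pi_1,\pi_2,\ldots$ be distributions on $\X\cup\{0\}$ and let
$\eta\in(0,1)$. In round $s$ we draw an answer from $\pi_s$. If it is a
letter, we accept it with probability $\eta$ and stop. In all other
cases we go to round $s+1$. For a target distribution $q$ on $\X$,
define the \emph{residuals}
\begin{align}
  r_t(x):=
  \frac{q(x)-\Pr(x\text{ is accepted in rounds }1,\ldots,t)}
  {\Pr(\text{nothing is accepted in rounds }1,\ldots,t)}.
\end{align}
We have $\sum_{x\in\X}r_t(x)=1$ and
\begin{align}
  \label{Residual}
  r_0=q,\qquad
  r_t(x)=\frac{r_{t-1}(x)-\eta\pi_t(x)}{1-\eta\pi_t(\X)}.
\end{align}
The next theorem says that it suffices to propose, from time to time, a
letter whose residual is large. The proposals may come after
arbitrarily long delays.

\begin{theorem}[cf.\ \cite{KeaneOBrien94}]
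  \label{theoSteering}
  Let $\eta\le 1/(4D)$ and $q(x)\ge\eta$ for all $x\in\X$. Suppose that
  $\pi_s(v_s)\ge 1-2^{-s}$ for a sequence $v_s\in\X\cup\{0\}$ whose
  nonzero terms have infinitely many indices $s_1<s_2<\cdots$. Suppose
  also that, with $s_0:=0$,
  \begin{align}
    \label{Steering}
    r_{s_{i-1}}(v_{s_i})\ge\frac{1}{2D}\quad\text{for all }i\ge 1.
  \end{align}
  Then a letter is accepted almost surely and its distribution is $q$.
\end{theorem}
\begin{proof}
  We show by induction on $t\ge 1$ that, for all $x\in\X$,
  \begin{align}
    \label{Invariant}
    r_t(x)\ge r_{t-1}(x)-\eta\pi_t(x)\ge\eta 2^{-t}.
  \end{align}
  By (\ref{Residual}), the right inequality implies the left one. If
  $v_t\neq x$, the right inequality follows from $\pi_t(x)\le 2^{-t}$
  and $r_{t-1}(x)\ge\eta 2^{1-t}$. If $v_t=x$, then $t=s_i$ for some
  $i$, and $\pi_s(x)\le 2^{-s}$ for $s_{i-1}<s<t$. By (\ref{Steering})
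  and the induction hypothesis,
  \begin{align}
    r_{t-1}(x)-\eta\pi_t(x)
    \ge\frac{1}{2D}-\eta\sum_{s=1}^{t-1}2^{-s}-\eta
    \ge\eta 2^{-t}.
  \end{align}
  This proves (\ref{Invariant}). The residuals are thus nonnegative, so
  each letter $x$ is accepted with probability at most $q(x)$. Each
  round $s_i$, if reached, accepts with probability at least $\eta/2$.
  So the probabilities of acceptance sum to one, and they must equal
  $q(x)$.
\end{proof}

Both automata below are built on the same plan, which we call the
\emph{driver} of an algorithm $\mathcal{A}$ with answers in
$\X\cup\{0\}$. The driver keeps the text printed so far in register
$y$. To choose the next letter, it calls the routine of Theorem
\ref{theoSimulation} for $s=1,2,\ldots$ and accepts each returned
letter with probability $\eta$. It prints the accepted letter, appends
it to $y$, and resets $s$. The driver generates a process $P$ provided
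that, for each $y$, Theorem \ref{theoSteering} applies with
$q=P(\cdot|y)$ and $\pi_s=\pi_s(\cdot|y,p)$.

The algorithms will read digits of their coins. Consider numbers
$\sum_kc_kB^{-k}$ with digits $c_k\in\{0,\ldots,D\}$. If the digits of
two such numbers first differ at place $k$, the numbers differ by at
least $B^{-k}/2$. By the Chebyshev inequality, a computable number of
tosses of a coin with such a bias therefore yields its first $s$ digits
with error probability at most $2^{-s-2}$. The first $s$ digits of
$u(y)$ tell whether $|y|<s$ and, if so, they determine $y$.

\begin{theorem}
  \label{theoUniversal}
  For each alphabet $\X$, there is a nonerasing stack automaton with
  one coin such that every non-null process over $\X$ is generated by
  it for some bias $p\in(0,1)$.
\end{theorem}
\begin{proof}
  Fix a computable list $y^{(1)},y^{(2)},\ldots$ in which each string
  of $\X^*$ appears infinitely often and $|y^{(s)}|<s$. For a bias
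  $p=\sum_kc_kB^{-k}$ with digits in $\{0,\ldots,D\}$, put
  \begin{align}
    v_s(y):=
    \begin{cases}
      c_s & \text{if $y=y^{(s)}$},\\
      0 & \text{otherwise}.
    \end{cases}
  \end{align}
  Algorithm $\mathcal{A}(s)$ estimates the first $s$ digits of both its
  coins and returns the value of $v_s(y)$ that these estimates imply.
  Our automaton is the driver of $\mathcal{A}$ with $\eta=p$. It does
  not depend on the process. By Theorem \ref{theoSimulation}, for each
  bias of the above form,
  \begin{align}
    \label{Reliable}
    \pi_s(v_s(y)|y,p)\ge 1-2\cdot 2^{-s-2}-2^{-s-1}=1-2^{-s}.
  \end{align}

  Let a process satisfy $P(x|y)\ge\delta$. Write $r_t(x|y,p)$ for the
  residuals with target $P(\cdot|y)$. They are defined for all
  $p\in(0,1)$, and they are continuous in $p$ by (\ref{Residual}) and
  Theorem \ref{theoSimulation}. We choose the digits of $p$ in stages.
  We start with so many zeros that every continuation satisfies
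  $p\le\min\{\delta,1/(4D)\}$.

  Stage $j$ serves the string $y=y^{(j)}$. Suppose that digits
  $c_1,\ldots,c_k$ have been chosen, and let $p'$ be the number with
  these digits followed by zeros. Let $t\le k$ be the last index with
  $v_t(y)\neq 0$, or $t:=0$ if there is none. Choose a letter $x$ with
  $r_t(x|y,p')\ge 1/D$. (If $t>0$ then $p'>0$, and if $t=0$ then the
  residual does not depend on the bias.) By continuity, we can choose
  $s>k$ with $y^{(s)}=y$ so large that
  \begin{align}
    \label{Stable}
    r_t(x|y,p)\ge\frac{1}{2D}
  \end{align}
  for every $p$ whose first $s-1$ digits agree with those of $p'$. Put
  $c_{k+1}=\cdots=c_{s-1}:=0$ and $c_s:=x$.

  The stages define a bias $p>0$ that satisfies all inequalities
  (\ref{Stable}). For each $y$, the nonzero terms of $(v_s(y))_s$ are
  exactly those created in the infinitely many stages that serve $y$.
  For these terms, (\ref{Stable}) is condition (\ref{Steering}).
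  Together with (\ref{Reliable}), this shows that Theorem
  \ref{theoSteering} applies to each $y$. Finally, we eliminate the
  fair coin by von Neumann's trick.
\end{proof}

For a computable process, the corrections can be computed rather than
stored. Continuity is then replaced by the recursion theorem.

\begin{theorem}
  \label{theoComputable}
  A non-null process is generated by a nonerasing stack automaton with
  only a fair coin if and only if its probabilities $P(x)$ are
  uniformly computable real numbers.
\end{theorem}
\begin{proof}
  For a generated process, the probabilities of the strings of each
  length are uniformly approximable from below and sum to one. So they
  are computable.

  Conversely, let $P$ be computable with $P(x|y)\ge\delta$. Fix a power
  of two $\eta\le\min\{\delta,1/(4D)\}$. Let $(\varphi_e)$ be a standard
  enumeration of the partial computable functions from
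  $\X^*\times\mathbb{N}$ to $\X$, where each computation takes at least
  one step. For given $e$ and $y$, put $s_0:=0$. For $i\ge 1$, let
  $s_i$ be $|y|$ plus the total running time of
  $\varphi_e(y,1),\ldots,\varphi_e(y,i)$. Put
  $v_{s_i}(y):=\varphi_e(y,i)$ whenever $s_i$ is finite, and
  $v_s(y):=0$ for all other $s$. Then $v_s(y)$ is a total computable
  function of $(e,s,y)$, and it vanishes for $s\le|y|$.

  Algorithm $\mathcal{A}_e(s)$ estimates the first $s$ digits of
  $u(y)$. If they encode a string $y'$ shorter than $s$, it returns
  $v_s(y')$, and otherwise it returns $0$. It always halts, whatever
  $e$ is. Its driver needs only the fair coin and satisfies
  (\ref{Reliable}). By Theorem \ref{theoSimulation}, the residuals
  $r^e_t(x|y)$ of this driver, with target $P(\cdot|y)$, are computable
  uniformly in $e$, $t$, and $y$.

  By the Kleene recursion theorem, there is an index $e$ such that
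  $\varphi_e(y,i)$ is the result of the following procedure: compute
  $s_{i-1}$ by running $\varphi_e(y,1),\ldots,\varphi_e(y,i-1)$, and
  then search for a letter $x$ with $r^e_{s_{i-1}}(x|y)>1/(2D)$. The
  search succeeds since the residuals sum to one. By induction on $i$,
  function $\varphi_e$ is total. Hence (\ref{Steering}) holds for each
  $y$, and the driver of $\mathcal{A}_e$ generates $P$.
\end{proof}

\section{Noisy Oracle processes}
\label{secOracle}

In this last section, we apply the above constructions to the question
from which we started. Let $\X=\{0,1,2\}$, relabeled as $\{1,2,3\}$
when stored in a register. For $y\in\{0,1\}^*$, let $\phi(y)$ be the
number with binary expansion $1y$.

\begin{definition}
  Let $\theta\in(0,1)$ and let $z$ be a Martin-L\"of random sequence. A
  noisy Oracle($\theta$) process is the stationary version of a
  concatenation of independent and identically distributed sentences
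  $y2x$ such that:
  \begin{itemize}
  \item the address $y\in\{0,1\}^*$ has probability
    $(1-\theta)(\theta/2)^{|y|}$;
  \item for all but finitely many $y$, the final letter $x\in\X$ equals
    $z_{\phi(y)}$ with conditional probability at least $2/3$.
  \end{itemize}
\end{definition}
The Oracle processes of \cite{Debowski20} are those in which always
$x=z_{\phi(y)}$. Some noise is unavoidable for us. For any algorithm
with finitely many coins, the strings printed with positive probability
form a computably enumerable set, and an enumeration of this set for an
Oracle process would compute $z$. For the same reason, non-nullness
cannot simply be dropped from Theorem \ref{theoUniversal}. Noise does
not affect the exponents found in \cite{Debowski20}, however.

\begin{theorem}
  \label{theoExponents}
  For every noisy Oracle($\theta$) process, there is a computable $g$
  such that
  \begin{align}
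    \label{Exponents}
    \beta_{g,z}=\beta_2=\beta_3=\beta_{\M}=\beta:=\frac{1}{1-\log\theta}.
  \end{align}
\end{theorem}
\begin{proof}
  The process is unifilar, its hidden state being the part of the
  current sentence printed so far. The states form an irreducible
  positive recurrent chain, so the process is ergodic. By
  (\ref{Chain}), it suffices to show $\beta_{\M}\le\beta$ and
  $\beta_{g,z}\ge\beta$.

  For the first inequality we follow \cite{Debowski20}. Let $Y_1$ be
  the state that emits $X_1$, and let $V_n$ be the number of distinct
  states that emit $X_1^n$. Then
  $\hat{\mathbb{P}}(X_1^n|V_n)\ge P(X_1^n|Y_1)$. Hence $\M(X_1^n)>V_n$
  implies $P(X_1^n|Y_1)<w_n\mathbb{P}(X_1^n)$, which has probability at
  most $w_n$. States $y$ and $y2$ have stationary probabilities at most
  $(\theta/2)^{|y|}=2^{-|y|/\beta}$. Thus
  \begin{align}
    \E\M(X_1^n)\le nw_n+\E V_n
    \le 1+2\sum_{k\ge 0}2^k\min\{1,n2^{-k/\beta}\}=O(n^\beta).
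  \end{align}

  For the second inequality, observe that a letter $2$ preceded by $0$
  or $1$ always ends an address. After the first such occurrence, the
  text can be parsed into sentences. Let $g(k,x_1^n)$ be the letter
  that ends a strict majority of the complete parsed sentences with
  address $\phi^{-1}(k)$, or $2$ if there is no such letter. For the
  finitely many exceptional addresses, put $g(k,x_1^n):=z_k$.

  Number the sentences that follow the one containing $X_1$. With
  probability tending to one, the numbers of the complete parsed
  sentences in $X_1^n$ form a subinterval of $\{1,\ldots,n\}$ of length
  at least $cn$. Fix such an interval, an $\alpha\in(0,\beta)$, and a
  nonexceptional $k\le n^\alpha$. The address $\phi^{-1}(k)$ has
  probability $\mu\ge(1-\theta)n^{-\alpha/\beta}$. Among the sentences
  in the interval that have this address, let $\Delta$ be the number
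  that end with $z_k$ minus the number that do not. With $\gamma$ from
  (\ref{Gamma}), we obtain
  \begin{align}
    \Pr(\Delta\le 0)\le\E 2^{-\Delta/2}\le(1-(1-\gamma)\mu)^{cn}
    \le\exp(-c'n^{1-\alpha/\beta})
  \end{align}
  for some $c'>0$. A union bound over at most $n^2$ intervals and
  $n^\alpha$ values of $k$ shows that $U_g(X_1^n|z)>n^\alpha$ with
  probability tending to one. Hence $\beta_{g,z}\ge\alpha$ for all
  $\alpha<\beta$.
\end{proof}

If the final letter equals $z_{\phi(y)}$ with probability $2/3$ and
each other letter with probability $1/6$, the stationary process is
non-null. So, for every $\beta\in(0,1)$ and a suitable bias, the
automaton of Theorem \ref{theoUniversal} generates a stationary ergodic
perigraphic process that satisfies (\ref{Exponents}). These biases are
very special numbers. With another automaton, almost every bias will
do.

\begin{theorem}
  \label{theoGeneric}
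  For every rational $\theta\in(0,1)$, there is a nonerasing stack
  automaton with one coin that has the following property. Whenever the
  binary expansion $z$ of the bias $p$ is Martin-L\"of random, and hence
  for Lebesgue almost every $p$, the automaton prints independent
  sentences of a noisy Oracle($\theta$) process with oracle $z$.
\end{theorem}
\begin{proof}
  Since $\theta$ is rational, the finite control can draw the address
  $y$ letter by letter from fair tosses. The automaton prints $y2$,
  keeps $y$ in a register, and keeps $s=|y|+1$ in a tally. Next, it
  calls the routine of Theorem \ref{theoSimulation}, prints the answer,
  clears its registers, and starts again. The sentences are thus
  independent and identically distributed.

  The simulated algorithm recovers $y$ from the first $s$ digits of
  $u(y)$, returning a fixed letter if these encode no address. It puts
  $k:=\phi(y)$, estimates $p$ to within less than $4^{-k}$, and returns
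  the $k$-th binary digit of the estimate. Each of the two estimations
  is made with error probability at most $2^{-s-2}$.

  For all but finitely many $k$, the distance from $p$ to the multiples
  of $2^{-k}$ is at least $4^{-k}$. Otherwise, for infinitely many $k$,
  digits $z_{k+1},\ldots,z_{2k}$ would be all equal, and
  $K(z_1^{2k})\le k+O(\log k)$ would contradict randomness. So, for all
  but finitely many $y$, the printed letter equals $z_{\phi(y)}$ with
  probability at least $1-2^{-s}\ge 2/3$. As before, the fair coin can
  be eliminated.
\end{proof}

Thus all four exponents of an Oracle process can be reproduced with
finitely many rules and one generic real number, provided that the
stack can be reread. By Theorems \ref{theoPushdown} and
\ref{theoGrammar}, no choice of finitely many probabilities achieves
this for a pushdown automaton or a multiple context-free grammar.

\begin{thebibliography}{99}

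\bibitem{LiVitanyi08}
M.~Li and P.~M.~B. Vit\'anyi, \emph{An Introduction to Kolmogorov
  Complexity and Its Applications}, 3rd ed. Springer, 2008.

\bibitem{Hilberg90}
W.~Hilberg, ``Der bekannte Grenzwert der redundanzfreien Information in
Texten --- eine Fehlinterpretation der Shannonschen Experimente?''
\emph{Frequenz}, vol.~44, pp. 243--248, 1990.

\bibitem{Debowski18}
{\L}.~D\k{e}bowski, ``Is natural language a perigraphic process? The
theorem about facts and words revisited,'' \emph{Entropy}, vol.~20,
no.~2, p.~85, 2018.

\bibitem{Debowski20}
------, ``Bounds for algorithmic mutual information and a unifilar
order estimator,'' 2020, \url{https://arxiv.org/abs/2011.12845}.

\bibitem{Debowski21}
------, ``A refutation of finite-state language models through Zipf's
law for factual knowledge,'' \emph{Entropy}, vol.~23, p.~1148, 2021.

\bibitem{HopcroftUllman67}
J.~E. Hopcroft and J.~D. Ullman, ``Nonerasing stack automata,''
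\emph{J.\ Comput.\ Syst.\ Sci.}, vol.~1, pp. 166--186, 1967.

\bibitem{SekiOthers91}
H.~Seki, T.~Matsumura, M.~Fujii, and T.~Kasami, ``On multiple
context-free grammars,'' \emph{Theor.\ Comput.\ Sci.}, vol.~88, pp.
191--229, 1991.

\bibitem{GinsburgOthers67}
S.~Ginsburg, S.~A. Greibach, and M.~A. Harrison, ``One-way stack
automata,'' \emph{J.\ ACM}, vol.~14, pp. 389--418, 1967.

\bibitem{Aho69}
A.~V. Aho, ``Nested stack automata,'' \emph{J.\ ACM}, vol.~16, pp.
383--406, 1969.

\bibitem{KnuthYao76}
D.~E. Knuth and A.~C. Yao, ``The complexity of nonuniform random number
generation,'' in \emph{Algorithms and Complexity: New Directions and
  Recent Results}. Academic Press, 1976, pp. 357--428.

\bibitem{Yao85}
A.~C. Yao, ``Context-free grammars and random number generation,'' in
\emph{Combinatorial Algorithms on Words}. Springer, 1985, pp. 357--361.

\bibitem{MosselPeres05}
E.~Mossel and Y.~Peres, ``New coins from old: Computing with unknown
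bias,'' \emph{Combinatorica}, vol.~25, pp. 707--724, 2005.

\bibitem{Icard20}
T.~F. Icard, ``Calibrating generative models: The probabilistic
Chomsky-Sch\"utzenberger hierarchy,'' \emph{J.\ Math.\ Psychol.},
vol.~95, p.~102308, 2020.

\bibitem{KobayashiOthers20}
N.~Kobayashi, U.~Dal~Lago, and C.~Grellois, ``On the termination
problem for probabilistic higher-order recursive programs,''
\emph{Log.\ Meth.\ Comput.\ Sci.}, vol.~16, no.~4, 2020.

\bibitem{Freivalds81}
R.~Freivalds, ``Probabilistic two-way machines,'' in \emph{Mathematical
  Foundations of Computer Science 1981}. Springer, 1981, pp. 33--45.

\bibitem{CondonLipton89}
A.~Condon and R.~J. Lipton, ``On the complexity of space bounded
interactive proofs,'' in \emph{30th Annual Symposium on Foundations of
  Computer Science}, 1989, pp. 462--467.

\bibitem{AdlemanOthers97}
L.~M. Adleman, J.~DeMarrais, and M.-D.~A. Huang, ``Quantum
computability,'' \emph{SIAM J.\ Comput.}, vol.~26, pp. 1524--1540,
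1997.

\bibitem{DimitrijevsYakaryilmaz18}
M.~Dimitrijevs and A.~Yakary{\i}lmaz, ``Uncountable classical and
quantum complexity classes,'' \emph{RAIRO Theor.\ Inform.\ Appl.},
vol.~52, pp. 111--126, 2018.

\bibitem{KeaneOBrien94}
M.~S. Keane and G.~L. O'Brien, ``A Bernoulli factory,'' \emph{ACM
  Trans.\ Model.\ Comput.\ Simul.}, vol.~4, pp. 213--219, 1994.

\bibitem{BrazdilOthers15}
T.~Br\'azdil, S.~Kiefer, A.~Ku\v{c}era, and
I.~Huta\v{r}ov\'a~Va\v{r}ekov\'a, ``Runtime analysis of probabilistic
programs with unbounded recursion,'' \emph{J.\ Comput.\ Syst.\ Sci.},
vol.~81, pp. 288--310, 2015.

\bibitem{Aldous91}
D.~Aldous, ``Asymptotic fringe distributions for general families of
random trees,'' \emph{Ann.\ Appl.\ Probab.}, vol.~1, pp. 228--266,
1991.

\bibitem{AthreyaNey72}
K.~B. Athreya and P.~E. Ney, \emph{Branching Processes}. Springer,
1972.

\bibitem{vonNeumann51}
J.~von Neumann, ``Various techniques used in connection with random
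digits,'' \emph{Nat.\ Bur.\ Stand.\ Appl.\ Math.\ Ser.}, vol.~12, pp.
36--38, 1951.

\bibitem{Minsky67}
M.~L. Minsky, \emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\end{thebibliography}

\end{document}
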